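# The Effective Horizon of the Consecutive Method for the Optimal Boundary Control of Semilinear Parabolic Equations near an Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

The consecutive method replaces a long optimal control problem by subproblems on time windows of length $h$, without terminal cost. More generally, a new window may be opened after a step $\delta\le h$. This scheme is studied for Robin boundary control of an autonomous semilinear parabolic equation with symmetric principal part. The state is tracked on the whole domain, and the target is an equilibrium of the uncontrolled equation. For the linearized problem without control bounds, stability, the number of unstable multipliers and, in the stable case, the infinite-horizon cost depend on $h$ and $\delta$ only through $\theta=h-\delta/2$. The scheme is stable exactly when $\theta$ exceeds a critical value. Its cost then has a closed form and is nonincreasing in $\theta$. In particular, arbitrarily frequent reoptimization exactly halves the critical window length. For the semilinear problem with control bounds strictly enclosing zero, the same critical value separates local stability from instability, and the cost formula holds to leading order.

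## Keywords

Consecutive Method; Optimal Boundary Control; Receding Horizon Control; Minimal Stabilizing Horizon; Semilinear Parabolic Equations

## 1. Introduction

Optimal control problems on long time intervals are often replaced by chains of short ones. Dehghan Nayyeri and Kamyad [1] do this for the boundary control of semilinear parabolic equations. They partition the time interval into windows, minimize the tracking objective on each window by quasilinearization, and pass the final state to the next window. They regard this chain as equivalent to the original problem. In general it is not, because a subproblem ignores the later cost of its final state (Corollary 3 below). The objective values in their Table 2 also rise as the windows shrink. This raises a question: *what exactly does the merged control cost, and what would be gained by letting the windows overlap?*

For a formal explanation let $L$ be self-adjoint and consider the subproblem

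$$\min_u\ \frac12\int_0^h\big(\|z\|^2+\alpha\|u\|^2\big)\,dt,\qquad z_t+Lz=Bu,\quad z(0)=z_0. \tag{1}$$

Its solution is applied up to time $\delta\le h$, and then (1) is solved again from $z(\delta)$. The consecutive method is the case $\delta=h$. Put

$$\theta=h-\frac{\delta}{2},\qquad S=\big(L^2+\alpha^{-1}BB^*\big)^{1/2}.$$

For boundary control $S$ and $L$ do not commute. Nevertheless, the scheme has the following features.

1) Its nonzero multipliers are positive. The number of them above one equals the number of negative eigenvalues of $L+S\tanh\theta S$. Hence the scheme is exponentially stable if and only if $\theta$ exceeds a critical value $\theta_*$.

2) For $\theta>\theta_*$ its cost on $(0,\infty)$ is

$$\tfrac14\Big(\big[(L+S\tanh\theta S)^{-1}+(L+S\coth\theta S)^{-1}\big]z_0,\ z_0\Big).$$

Thus all schemes with the same $\theta$ have the same cost from every initial state.

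3) This cost is nonincreasing in $\theta$ and tends to the optimal cost as $\theta\to\infty$.

Such schemes are receding horizon methods without terminal conditions. The stability conditions of Grüne and coauthors [2] [3] are tight over classes of systems sharing a controllability bound, but are only sufficient for an individual system. Sufficient horizons for parabolic equations are obtained in [4]-[6]. Tröltzsch and Wachsmuth [7] prove convergence of a related method for final-time tracking in one space dimension. For general linear-quadratic problems, plausible monotonicity and stability properties of finite-horizon feedbacks are known to fail [8].

The closest earlier result is that of Kunisch and Pfeiffer [9]; see also [10]. For sufficiently large $\delta$ and small initial states they bound the control error by a multiple of $e^{-\lambda(2h-\delta)}$, where $\lambda$ is the optimal decay rate. So the combination $2h-\delta$ already occurs there, as the exponent of an upper bound. Here it is shown to determine stability and cost exactly, for all $0<\delta\le h$. I have not found features 1)-3) in the literature.

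The problem class is narrower than in several of these works, since the proofs use the self-adjointness of $L$ and the observation of the whole state. The results for the semilinear problem are local. They do not cover the numerical example of [1], whose target is not an equilibrium.

The paper is organized as follows. Section 2 gives the assumptions. Section 3 solves the linearized optimality system. Section 4 proves features 1)-3). Section 5 treats the constrained semilinear problem and the dependence of $\theta_*$ on $\alpha$. Section 6 estimates the propagation of errors, and Section 7 gives an example.

## 2. The State Equation

Let $\Omega\subset\mathbb R^k$, $k\ge2$, be a bounded connected open set with $C^2$ boundary $\Gamma$. Consider

$$\begin{aligned} y_t+Ay&=f(x,y) &&\text{in }(0,\infty)\times\Omega,\\ \partial_{\nu_A}y+cy&=u&&\text{on }(0,\infty)\times\Gamma,\\ y(0)&=y_0&&\text{in }\Omega,\end{aligned}\tag{2}$$

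with control bounds $a\le u\le b$ and target $y_d$. Put $H=L^2(\Omega)$ and $V=H^1(\Omega)$. The following assumptions are imposed.

- **(A1)** $Ay=-\sum\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic, $a_{ij}=a_{ji}\in C^1(\overline\Omega)$, and $c\in L^\infty(\Gamma)$.
- **(A2)** $f$ is measurable in $x$ and $C^2$ in $y$, $f(\cdot,0)\in H$, and $|f_y|,|f_{yy}|\le C_f$.
- **(A3)** $y_d\in V$ is a stationary weak solution of (2) with $u=0$. The bounds $a,b\in L^\infty(\Gamma)$ satisfy $a<0<b$ a.e.

The norm and inner product of $H$ are written $\|\cdot\|$ and $(\cdot,\cdot)$, and those of $L^2(\Gamma)$ carry the index $\Gamma$. The pairing of $V'$ and $V$ is $\langle\cdot,\cdot\rangle$. Let $\gamma:V\to L^2(\Gamma)$ be the trace and $B=\gamma^*$. Define $L:V\to V'$ by

$$\langle Lv,w\rangle=\int_\Omega\Big(\sum a_{ij}\partial_iv\,\partial_jw-f_y(x,y_d)vw\Big)dx+\int_\Gamma cvw .$$

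On $D=\{v\in V: Lv\in H\}$ this operator is self-adjoint in $H$. It has eigenvalues $\lambda_1\le\lambda_2\le\cdots\to\infty$ and orthonormal eigenfunctions $\varphi_j$. No sign is assumed for $\lambda_1$.

For a window length $h$ put $Q=(0,h)\times\Omega$, $\Sigma=(0,h)\times\Gamma$ and $W=L^2(0,h;V)\cap H^1(0,h;V')$. The following facts are standard [11] [12]. The space $W$ embeds continuously in $C([0,h];H)$ and in $L^{2+4/k}(Q)$, and compactly in $L^2(Q)$. The problem $z_t+Lz=Bu+g$, $z(0)=z_0$, has a unique solution in $W$, and

$$\|z\|_W\le C\big(\|z_0\|+\|u\|_{L^2(\Sigma)}+\|g\|_{L^2(Q)}\big).\tag{3}$$

Since $f$ is globally Lipschitz, (2) is also uniquely solvable in $W$ for $y_0\in H$ and $u\in L^2(\Sigma)$.

**Lemma 1** *No eigenfunction of $L$ has zero trace.*

**Proof.** Let $L\varphi=\lambda\varphi$ and $\gamma\varphi=0$. Adjoin to $\Omega$ a small ball centered on $\Gamma$. Extend $\varphi$ and $f_y(\cdot,y_d)$ by zero, and extend $(a_{ij})$ as a Lipschitz elliptic matrix. The extension of $\varphi$ belongs to $H^1$. It solves the eigenvalue equation weakly in the enlarged domain, because test functions restrict to elements of $V$.

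For elliptic equations with Lipschitz principal coefficients and bounded potential, a weak solution in a connected open set which vanishes on a nonempty open subset vanishes identically [13]. Hence $\varphi=0$. ∎

## 3. The Optimality System

For $0<T\le\infty$ let

$$J_T=\frac12\int_0^T\big(\|y-y_d\|^2+\alpha\|u\|_\Gamma^2\big)\,dt,\qquad\alpha>0.$$

The *subproblem* is to minimize $J_h$ subject to (2) and $a\le u\le b$. It has a global solution by the direct method and the compact embedding $W\subset L^2(Q)$.

**Definition 1** *Let $0<\delta\le h$ and $t_i=i\delta$. At each time $t_i$, the $(h,\delta)$-scheme takes any global solution of the subproblem with initial value $y(t_i)$ and applies its initial part on $(t_i,t_{i+1})$. The linearized $(h,\delta)$-scheme does the same with problem (1), where $z$ stands for $y-y_d$ and there are no control bounds. The effective horizon is $\theta=h-\delta/2$.*

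The form $(Lv,Lw)+\alpha^{-1}(\gamma v,\gamma w)_\Gamma$ is closed on $D$. Thus there is a nonnegative self-adjoint operator $S$ with domain $D$ such that

$$(Sv,Sw)=(Lv,Lw)+\alpha^{-1}(\gamma v,\gamma w)_\Gamma,\qquad v,w\in D.\tag{4}$$

It has compact resolvent, and its least eigenvalue $\sigma_1$ is positive by Lemma 1.

The Heinz inequality [14] says that if nonnegative self-adjoint operators satisfy $D(T_2)\subset D(T_1)$ and $\|T_1v\|\le\|T_2v\|$, then their square roots satisfy the same relations. Apply it to $\|Lv\|\le\|Sv\|\le C\|(|L|+1)v\|$. This gives $D(S^{1/2})=V$, with equivalent norms, and

$$\langle Sv,v\rangle\ge\langle|L|v,v\rangle,\qquad v\in V.\tag{5}$$

For $\theta>0$ define symmetric operators from $V$ to $V'$ by

$$K_\theta=L+S\coth\theta S,\qquad M_\theta=L+S\tanh\theta S .$$

They differ from $L+S$ by bounded operators on $H$, which depend smoothly on $\theta$ and tend to zero in norm as $\theta\to\infty$. All three operators satisfy Gårding's inequality. So each has discrete spectrum, is an isomorphism when injective, and is coercive when its form is positive on $V\setminus\{0\}$.

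**Lemma 2** *$L+S$ is coercive. Hence so is $K_\theta$ for every $\theta>0$.*

**Proof.** By (5), $L+S\ge L+|L|\ge0$. Let $(L+S)v=0$. Then $\langle(L+|L|)v,v\rangle=0$, so $v$ is a finite combination of eigenfunctions with $\lambda_j\le0$. In particular $v,Lv\in D$ and $Sv=-Lv$. Now (4) gives $\gamma v=0$, and then

$$(Lv,Lw)=(Sv,Sw)=-(Lv,Sw),\qquad w\in D.$$

Thus $(L+S)Lv=0$. The kernel of $L+S$ is therefore a finite-dimensional $L$-invariant space of functions with zero trace. It is trivial by Lemma 1. Finally, $K_\theta\ge L+S$. ∎

Let $z$ be the optimal state of (1). Write $w(s)=z(h-s)$, and let a prime denote $d/ds$. The optimality system [11] states that the optimal control is $u(h-s)=-\alpha^{-1}\gamma p(s)$, where $w,p\in W$ and

$$w'=Lw+\alpha^{-1}B\gamma p,\quad w(h)=z_0,\qquad p'+Lp=w,\quad p(0)=0.\tag{6}$$

Reducing such a system to second order in time is a known device [15]. For distributed control it is solved mode by mode with hyperbolic functions [16]. The next theorem is the version needed here.

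**Theorem 1** *For $z_0\in H$ the function $q=K_h^{-1}z_0$ belongs to $D$, and*

$$p(s)=\frac{\sinh sS}{\sinh hS}\,q,\qquad w(s)=\frac{S\cosh sS}{\sinh hS}\,q+Lp(s).\tag{7}$$

*With $r=h-\delta$, the cost of the optimal pair on $(0,\delta)$ satisfies*

$$2J_\delta=(w(h),p(h))-(w(r),p(r)).\tag{8}$$

**Proof.** Since $w\in L^2(0,h;V)$, we have $p\in L^2(0,h;D)\cap H^1(0,h;H)$. For $\lambda_j>0$, Duhamel's formula and Cauchy's inequality give

$$\lambda_j^2(p(h),\varphi_j)^2\le\frac{\lambda_j}{2}\int_0^h(w,\varphi_j)^2ds.$$

The right side is summable, so $p(h)\in D$.

Let $Se=\sigma e$. By (6), $(p,e)'=(w,e)-(p,Le)$. Differentiating again and using (4),

$$(p,e)''=(w,Le)+\alpha^{-1}(\gamma p,\gamma e)_\Gamma-(w-Lp,Le)=\sigma^2(p,e).$$

As $p(0)=0$, this proves (7) with $q=p(h)$. Setting $s=h$ gives $z_0=K_hq$. Finally, (6) implies $(w,p)'=\|w\|^2+\alpha^{-1}\|\gamma p\|_\Gamma^2$, and integration over $(r,h)$ gives (8). ∎

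Since $h$ is arbitrary, $K_\theta^{-1}$ maps $H$ onto $D$ for every $\theta>0$. The same holds for $M_\theta^{-1}$ when it exists, because $K_\theta M_\theta^{-1}z=z+(K_\theta-M_\theta)M_\theta^{-1}z\in H$ for $z\in H$.

## 4. The Effective Horizon

Let $m(\theta)$ be the least eigenvalue of $M_\theta$. It is continuous and strictly increasing, and it is positive for large $\theta$ by Lemma 2. Since $\tanh x<x$ for $x>0$,

$$\langle M_\theta v,v\rangle<\langle Lv,v\rangle+\theta\|Lv\|^2+\frac\theta\alpha\|\gamma v\|_\Gamma^2,\qquad 0\ne v\in D.\tag{9}$$

If $\lambda_1<0$, taking $v=\varphi_1$ shows that $m(\theta)<0$ for small $\theta$. The *critical horizon* $\theta_*$ is then the unique zero of $m$. If $\lambda_1\ge0$, then $m>0$ everywhere and we set $\theta_*=0$.

Let $\Phi:H\to H$, $\Phi z_0=z(\delta)$, be one step of the linearized scheme. Its eigenvalues are the *multipliers*.

**Theorem 2** *Assume (A1)-(A3), and let $0<\delta\le h$ and $\theta=h-\delta/2$. Then $\Phi$ is compact, and its nonzero eigenvalues are positive and semisimple. Counted with multiplicity, the number of eigenvalues above $1$ equals the number of negative eigenvalues of $M_\theta$, and $\dim\ker(\Phi-I)=\dim\ker M_\theta$. Consequently the linearized $(h,\delta)$-scheme is exponentially stable if and only if*

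$$h-\delta/2>\theta_* .$$

**Proof.** Put $r=h-\delta$ and

$$F=\frac{\sinh rS}{\sinh hS},\qquad E=\frac{S\sinh\delta S}{\sinh^2hS}.$$

Then $0\le F\le r/h<1$, the operator $E$ is positive and injective, and $SF$ and $E$ are compact. Formula (7) at $s=r$ reads

$$\Phi=(K_hF+E)K_h^{-1}.$$

As $K_hS^{-1}$ is bounded on $H$, $\Phi$ is compact. Define

$$G=E^{1/2}K_h^{-1},\qquad Z=F+E^{1/2}K_h^{-1}E^{1/2}.$$

The operator $Z$ is compact, self-adjoint and nonnegative. Both $G$ and $G^*$ are injective, and $G\Phi=ZG$.

Let $\mu\ne0$. After complexification, $G$ maps the generalized eigenspace of $\Phi$ at $\mu$ injectively into $\ker(Z-\mu)$. So every nonzero eigenvalue of $\Phi$ is positive and semisimple. Conversely, for $\mu>0$, $G^*$ maps $\ker(Z-\mu)$ injectively into $\ker(\Phi^*-\mu)$, which has the dimension of $\ker(\Phi-\mu)$. Hence $\Phi$ and $Z$ have the same nonzero eigenvalues with the same multiplicities.

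Now consider on $V\times H$ the quadratic form

$$\langle K_hv,v\rangle-2(E^{1/2}v,e)+((I-F)e,e).$$

Put $\tilde v=v-K_h^{-1}E^{1/2}e$ and $\tilde e=e-(I-F)^{-1}E^{1/2}v$. Completing the square in either variable writes this form as

$$\langle K_h\tilde v,\tilde v\rangle+((I-Z)e,e)=((I-F)\tilde e,\tilde e)+\big\langle\big(K_h-E(I-F)^{-1}\big)v,v\big\rangle .$$

Since $K_h$ and $I-F$ are coercive, $I-Z$ and $K_h-E(I-F)^{-1}$ have the same negative index and the same nullity. The addition formulas give

$$K_h-E(I-F)^{-1}=L+S\,\frac{\cosh hS-\cosh rS}{\sinh hS-\sinh rS}=L+S\tanh\frac{(h+r)S}{2}=M_\theta .$$

This proves the counting statements. The spectral radius of $\Phi$ is therefore below one exactly when $m(\theta)>0$. Between the times $t_i$ the state is bounded by (3) and (7). ∎

Whenever $M_\theta$ is injective, define the bounded self-adjoint operator on $H$

$$X_\theta=\tfrac12\big(K_\theta^{-1}+M_\theta^{-1}\big).$$

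**Theorem 3** *Under the assumptions of Theorem 2, let $M_\theta$ be injective. For every $z_0\in H$ and every multiple $T$ of $\delta$, the linearized $(h,\delta)$-scheme has the cost*

$$J_T=\tfrac12(X_\theta z_0,z_0)-\tfrac12(X_\theta z(T),z(T)).\tag{10}$$

*In particular, $J_\infty=\frac12(X_\theta z_0,z_0)$ when $\theta>\theta_*$.*

**Proof.** It suffices to take $T=\delta$. Let $p_\pm=\frac12(p(h)\pm p(r))\in D$. Since $h=\theta+\delta/2$ and $r=\theta-\delta/2$, (7) gives

$$p_+=\frac{\sinh\theta S\,\cosh(\delta S/2)}{\sinh hS}\,q,\qquad p_-=\frac{\cosh\theta S\,\sinh(\delta S/2)}{\sinh hS}\,q.$$

Expanding $\cosh((\theta\pm\delta/2)S)$ in (7) yields

$$w(h)=K_\theta p_++M_\theta p_-,\qquad w(r)=K_\theta p_+-M_\theta p_- .$$

Hence (8) becomes

$$2J_\delta=2(K_\theta p_+,p_-)+2(M_\theta p_-,p_+).$$

On the other hand,

$$\begin{aligned}(X_\theta w(h),w(h))-(X_\theta w(r),w(r))&=4(X_\theta K_\theta p_+,M_\theta p_-)\\&=2(p_+,M_\theta p_-)+2(K_\theta p_+,p_-).\end{aligned}$$

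Since $w(h)=z_0$ and $w(r)=z(\delta)$, (10) follows. The last assertion follows from Theorem 2. ∎

Thus the linearized consecutive method is stable exactly for $h>2\theta_*$, whereas some step $\delta$ gives stability exactly for $h>\theta_*$. Moreover, a stable consecutive method with window $h$ has the same infinite-horizon cost as each of the overlapping schemes $((h+\delta)/2,\delta)$, $0<\delta<h$.

**Corollary 1** *For $\theta>\theta_*$ and $z\in H$,*

$$\frac{d}{d\theta}(X_\theta z,z)=-\frac1{2\alpha}\big\|\gamma\big(M_\theta^{-1}-K_\theta^{-1}\big)z\big\|_\Gamma^2.\tag{11}$$

*The operators $X_\theta$, $\theta>\theta_*$, are pairwise distinct and decrease to $X_\infty=(L+S)^{-1}$. The optimal infinite-horizon cost of the linearized problem is $\frac12(X_\infty z_0,z_0)$.*

**Proof.** Let $v_1=M_\theta^{-1}z$, $v_2=K_\theta^{-1}z$ and $v=v_1-v_2$. All three lie in $D$. Differentiating the inverses,

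$$-2\frac d{d\theta}(X_\theta z,z)=\Big\|\frac{S}{\cosh\theta S}v_1\Big\|^2-\Big\|\frac{S}{\sinh\theta S}v_2\Big\|^2.$$

From $M_\theta v_1=K_\theta v_2$ we get $Lv=(S\coth\theta S)v_2-(S\tanh\theta S)v_1$. When $\|Sv\|^2-\|Lv\|^2$ is expanded, the mixed terms cancel and the right side above remains. By (4) it equals $\alpha^{-1}\|\gamma v\|_\Gamma^2$. This proves (11).

The bounded operator $K_\theta-M_\theta$ is self-adjoint and injective, so its range is dense in $H$. Hence $M_\theta^{-1}-K_\theta^{-1}=K_\theta^{-1}(K_\theta-M_\theta)M_\theta^{-1}$ has dense range in $V$. For each $\theta$, the derivative (11) is therefore negative for some $z$, and the $X_\theta$ are distinct.

Both $K_\theta^{-1}$ and $M_\theta^{-1}$ converge in norm to $X_\infty$. By (8) with $r=0$, the optimal value of (1) is $\frac12(K_h^{-1}z_0,z_0)$. The optimal infinite-horizon cost lies between this number and $\frac12(X_\theta z_0,z_0)$. Let $h,\theta\to\infty$. ∎

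**Corollary 2** *If $\lambda_1\ge0$, then $X_\theta\le\coth(2\theta\sigma_1)X_\infty$ for every $\theta>0$. If $\lambda_1>0$, then also $X_\theta\le(2L)^{-1}$, so that on $(0,\infty)$ the linearized scheme never costs more than the zero control.*

**Proof.** We have

$$(X_\theta z,z)=\max_{v_1,v_2\in V}\Big\{(z,v_1+v_2)-\tfrac12\langle M_\theta v_1,v_1\rangle-\tfrac12\langle K_\theta v_2,v_2\rangle\Big\}.$$

Put $v=(v_1+v_2)/2$. Use the convexity of the form of $L$ and, in the eigenbasis of $S$, the inequality

$$\tfrac12\big(x_1^2\tanh\tau+x_2^2\coth\tau\big)\ge\Big(\frac{x_1+x_2}2\Big)^2\tanh2\tau .$$

The expression in braces is then at most $2(z,v)-\tanh(2\theta\sigma_1)\langle(L+S)v,v\rangle$. Maximizing over $v$ gives the first claim.

For $\lambda_1>0$ and $\theta'<\theta$ we have $M_{\theta'}\ge L$ and $K_{\theta'}\ge1/\theta'$. Thus $X_\theta\le X_{\theta'}\le\frac12(L^{-1}+\theta')$, and we let $\theta'\to0$. The zero control costs $\frac12((2L)^{-1}z_0,z_0)$. ∎

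## 5. Application to the Semilinear Problem and the Critical Horizon

Uniqueness of solutions to the semilinear subproblems is not needed. For fixed $h$ and $\delta$, all remainders below are uniform over the choices of global solutions.

**Lemma 3** *Let $(y,u)$ be a global solution of the subproblem with $y(0)=y_d+z_0$, and let $(\bar z,\bar u)$ solve (1). Then*

$$\|y-y_d-\bar z\|_W+\|u-\bar u\|_{L^2(\Sigma)}=o(\|z_0\|)\qquad\text{as }\|z_0\|\to0.$$

**Proof.** For $z_0=0$ both controls vanish. Otherwise put $\varepsilon=\|z_0\|$ and $\xi=z_0/\varepsilon$. For a control $\varepsilon v$, the scaled state $\zeta=(y-y_d)/\varepsilon$ solves

$$\zeta_t+L\zeta=Bv+R_\varepsilon(\zeta),\qquad\zeta(0)=\xi,$$

where by (A2)

$$|R_\varepsilon(\zeta)|\le2C_f\min\{|\zeta|,\varepsilon\zeta^2\}\le2C_f\,\varepsilon^{2/k}|\zeta|^{1+2/k}.$$

Let $v$ range over a bounded subset of $L^2(\Sigma)$. The bound $|R_\varepsilon(\zeta)|\le2C_f|\zeta|$ and Gronwall's inequality bound $\zeta$ in $W$. The embedding in $L^{2+4/k}(Q)$ and (3) then show that $\zeta$ is within $C\varepsilon^{2/k}$, in $W$, of the linear state with data $(\xi,v)$. So the scaled cost $j_\varepsilon(v)=\varepsilon^{-2}J_h$ differs from the linear-quadratic cost $j(v)$ by at most $C\varepsilon^{2/k}$.

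By (7) and the compactness of $K_h^{-1}:H\to V$, the minimizers $\bar v=\bar u/\varepsilon$ of $j$ lie in a compact subset of $L^2(\Sigma)$ as $\xi$ ranges over the unit sphere. Let $\Pi_\varepsilon$ be the projection onto $\{a/\varepsilon\le v\le b/\varepsilon\}$. These projections are nonexpansive and converge strongly to the identity by (A3). Hence $\Pi_\varepsilon\bar v-\bar v\to0$ uniformly in $\xi$.

The optimal $v=u/\varepsilon$ is bounded, by comparison with the zero control. It also satisfies $j_\varepsilon(v)\le j_\varepsilon(\Pi_\varepsilon\bar v)$. Therefore

$$\frac\alpha2\|v-\bar v\|^2_{L^2(\Sigma)}\le j(v)-j(\bar v)\le j(\Pi_\varepsilon\bar v)-j(\bar v)+C\varepsilon^{2/k}\to0$$

uniformly in $\xi$. The estimate for the states follows from (3). ∎

**Theorem 4** *Assume (A1)-(A3). Fix $0<\delta\le h$, and put $\theta=h-\delta/2$ and $z_0=y_0-y_d$.*

*1) If $\theta>\theta_*$, there are $\rho,\tau,C>0$ such that for $\|z_0\|\le\rho$ every run of the $(h,\delta)$-scheme satisfies $\|y(t)-y_d\|\le Ce^{-\tau t}\|z_0\|$. Moreover,*

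$$J_\infty=\tfrac12(X_\theta z_0,z_0)+o(\|z_0\|^2)\qquad\text{as }\|z_0\|\to0.$$

*2) If $\theta<\theta_*$, there are $\rho>0$ and arbitrarily small $z_0$ for which every run leaves the ball $\|y-y_d\|\le\rho$.*

**Proof.** Put $z_i=y(t_i)-y_d$. By Lemma 3, $z_{i+1}=\Phi z_i+o(\|z_i\|)$.

In case 1), Theorem 2 provides an equivalent norm in which $\Phi$ is a strict contraction. So $z_i$ decays geometrically for small $z_0$, and Lemma 3 bounds the state between the times $t_i$. By Lemma 3 and (10), the cost on $(t_i,t_{i+1})$ is

$$\tfrac12(X_\theta z_i,z_i)-\tfrac12(X_\theta z_{i+1},z_{i+1})+o(\|z_i\|^2).$$

Summation gives the expansion.

In case 2), split $H=H^+\oplus H^-$ according to the parts of the spectrum of $\Phi$ in $(1,\infty)$ and in $[0,1]$. By Theorem 2, $H^+$ is nonzero and finite-dimensional. There are equivalent norms and numbers $1<\mu_-<\mu_+$ such that $|\Phi z^+|\ge\mu_+|z^+|$ and $|\Phi z^-|\le\mu_-|z^-|$.

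Let $z_i$ lie in a sufficiently small ball and satisfy $|z_i^-|\le|z_i^+|$. Then both components of the remainder are at most $\frac12(\mu_+-\mu_-)|z_i^+|$. Consequently

$$|z_{i+1}^+|\ge\tfrac12(\mu_++\mu_-)|z_i^+|\ge|z_{i+1}^-|.$$

A run from $0\ne z_0\in H^+$ thus grows geometrically until it leaves the ball. ∎

**Corollary 3** *Assume (A1)-(A3) and $h>2\theta_*$. There are initial values with $y_0-y_d\in L^\infty(\Omega)$ such that, for all large $n$, the control merged from $n$ consecutive subproblems does not minimize $J_{nh}$ under (2) and the control bounds.*

**Proof.** By Corollary 1 and density, some $\xi\in L^\infty(\Omega)$ satisfies $(X_h\xi,\xi)<(X_{h/2}\xi,\xi)$. Take $y_0=y_d+\varepsilon\xi$ with $\varepsilon$ small. By Theorem 4 the $(2h,2h)$-scheme has a smaller $J_\infty$ than the $(h,h)$-scheme. Hence it has a smaller $J_{nh}$ for all large $n$. ∎

So the equivalence asserted in Section 5 of [1] fails. The proof of Theorem 8 of [1] rests on that equivalence, and that theorem is not used here.

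It remains to locate $\theta_*$ when $\lambda_1<0$. Let $-\ell$ be the negative eigenvalue of $L$ closest to zero, and put

$$\lambda_D=\min_{v\in H_0^1(\Omega),\ \|v\|=1}\langle Lv,v\rangle,\qquad \kappa_*=\inf\{\kappa\ge0: L+\kappa B\gamma\ge0\}.$$

Thus $\lambda_D$ is the first Dirichlet eigenvalue, and $\kappa_*$ is the least increase of the Robin coefficient which removes the instability.

**Theorem 5** *Assume (A1)-(A3) and $\lambda_1<0$. Then $\theta_*$ is nondecreasing in $\alpha$, and the following hold.*

*1) $\theta_*=\dfrac{\ln\alpha}{2\ell}+O(1)$ as $\alpha\to\infty$.*

*2) If $\lambda_D>0$, then $0<\kappa_*<\infty$ and $\theta_*/\alpha\to\kappa_*$ as $\alpha\to0$.*

*3) If $\lambda_D<0$, then $\inf_{\alpha>0}\theta_*>0$.*

**Proof.** Expansion in the eigenbasis of $S$ shows that, for $v\in V$,

$$\langle(S\tanh\theta S)v,v\rangle=\min_{p(0)=v}\int_0^\theta\big(\|p'\|^2+\|Lp\|^2+\alpha^{-1}\|\gamma p\|_\Gamma^2\big)ds,\tag{12}$$

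where $p\in H^1(0,\theta;H)\cap L^2(0,\theta;D)$. Without the boundary term the minimum is $\langle(L\tanh\theta L)v,v\rangle$. By (12), $M_\theta$ is nonincreasing in $\alpha$, so $\theta_*$ is nondecreasing.

1) Let $L\varphi=-\ell\varphi$ with $\|\varphi\|=1$. Insert $p(s)=\varphi\cosh(\ell(\theta-s))/\cosh(\ell\theta)$ in (12). This gives

$$m(\theta)\le-\ell(1-\tanh\ell\theta)+\frac{2\|\gamma\varphi\|_\Gamma^2}{\ell\alpha}\le-\ell e^{-2\ell\theta}+\frac C\alpha .$$

Hence $e^{-2\ell\theta_*}\le C/\alpha$, and in particular $\theta_*\to\infty$.

For $\alpha\ge1$, the integrand in (12) is a convex combination of the integrand without boundary term and the integrand for $\alpha=1$. Therefore

$$M_\theta\ge(1-\alpha^{-1})(L+L\tanh\theta L)+\alpha^{-1}M_\theta\big|_{\alpha=1}.$$

For large $\theta$ this yields $m(\theta)\ge-2|\lambda_1|e^{-2\ell\theta}+C_1/\alpha$, with $C_1>0$ independent of $\theta$ and $\alpha$. Hence $e^{-2\ell\theta_*}\ge C_1/(2|\lambda_1|\alpha)$ for large $\alpha$. The two bounds prove 1).

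2) Since $\lambda_1<0$, we have $\kappa_*>0$. Suppose $\kappa_*=\infty$. Then there are unit vectors $v_n\in V$, normalized in $H$, with $\langle Lv_n,v_n\rangle+n\|\gamma v_n\|_\Gamma^2<0$. They are bounded in $V$. A weak limit $v$ lies in $H_0^1(\Omega)$ and satisfies $\|v\|=1$ and $\langle Lv,v\rangle\le0$. This contradicts $\lambda_D>0$.

For $0<\kappa<\kappa_*$ choose $v\in D$ with $\langle Lv,v\rangle+\kappa\|\gamma v\|_\Gamma^2<0$. By (9), $\theta_*>\kappa\alpha$ for small $\alpha$.

Now let $\kappa>\kappa_*$ and $\theta=\kappa\alpha$. Suppose that along a sequence $\alpha\to0$ there are $v$ with $\|v\|=1$ and $\langle M_\theta v,v\rangle\le0$. These $v$ are bounded in $V$, and the minimum $I$ in (12) is at most $|\lambda_1|$. Let $\bar v$ be the mean of the minimizer over $(0,\theta)$. Cauchy's inequality gives

$$\|\bar v-v\|^2\le\theta I,\qquad\theta\|L\bar v\|^2+\kappa\|\gamma\bar v\|_\Gamma^2\le I .$$

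It follows that

$$\langle L\bar v,\bar v\rangle=(L\bar v,\bar v-v)+\langle L\bar v,v\rangle\le I+C\|\bar v\|_V,$$

so $\bar v$ is also bounded in $V$. Along a subsequence, $v$ and $\bar v$ have a common weak limit $v_0$ with $\|v_0\|=1$. Passing to the limit in $\langle Lv,v\rangle+\kappa\|\gamma\bar v\|_\Gamma^2\le0$ gives

$$\langle Lv_0,v_0\rangle+\kappa\|\gamma v_0\|_\Gamma^2\le0 .$$

As $\kappa>\kappa_*$, this forces $\gamma v_0=0$, and then it contradicts $\lambda_D>0$. Thus $\theta_*<\kappa\alpha$ for small $\alpha$.

3) Choose $v\in C_c^\infty(\Omega)\subset D$ with $\langle Lv,v\rangle<0$. By (9), for every $\alpha$,

$$\theta_*>-\langle Lv,v\rangle/\|Lv\|^2>0.\tag{13}$$

This completes the proof. ∎

## 6. Error Analysis

Errors in the final value of one window enter the next one as errors in the initial value. The bound in Section 6 of [1] for their accumulation grows geometrically with the number of windows. For a linear state equation a sharp factor per window can be given, with any target and any control bounds. In this section (A2) and (A3) are dropped.

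**Theorem 6** *Assume (A1). Let $f=d(x)y+g(t,x)$ with $d\in L^\infty(\Omega)$, let $g,y_d\in L^2(Q)$, and let $a\le b$ in $L^\infty(\Gamma)$. Define $L$ with $d$ in place of $f_y$. Then the optimal states $y,\tilde y$ of the subproblem for two initial values satisfy*

$$\|y(h)-\tilde y(h)\|\le e^{-\lambda_1h}\|y(0)-\tilde y(0)\|.$$

**Proof.** Let $w,p,v$ be the differences of the states, costates and controls, as functions of $s=h-t$. Then

$$w'=Lw-Bv,\qquad p'+Lp=w,\qquad p(0)=0.$$

Each optimal control is the pointwise projection onto $[a,b]$ of $-\alpha^{-1}$ times the trace of its costate [11]. The projection is monotone, so $(v,\gamma p)_\Gamma\le0$. Hence $(w,p)'\ge\|w\|^2$.

We may assume $w(0)\ne0$. Then $(w,p)>0$ on $(0,h]$, and $\psi=(w,p)/\|p\|$ satisfies $0<\psi\le\|w\|$. The equation for $p$ gives $\|p\|'\le\psi-\lambda_1\|p\|$. Therefore, almost everywhere,

$$\psi'\ge\frac{\|w\|^2-\psi^2}{\|p\|}+\lambda_1\psi\ge\lambda_1\psi .$$

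By Duhamel's formula $p(s)/s\to w(0)$ in $H$, so $\psi(0^+)=\|w(0)\|$. Thus $\|w(h)\|\ge\psi(h)\ge e^{\lambda_1h}\|w(0)\|$. ∎

Equality holds when $a=b$ and the initial difference is $\varphi_1$. In the setting of Theorem 6, suppose $\lambda_1>0$ and each window of the consecutive method adds an error of at most $\epsilon$ to its final value. Then the accumulated error at the ends of the windows never exceeds $\epsilon/(1-e^{-\lambda_1h})$.

## 7. Example

Let $\Omega$ be the unit ball of $\mathbb R^3$. Take $A=-\Delta$, $c=1$, $f(y)=\omega^2\sin y$, $y_d=0$, $a=-1$ and $b=1$.

For $0<\mu<\pi$, the positive function $\sin(\mu|x|)/|x|$ is the first eigenfunction of $-\Delta$ with Robin coefficient $1-\mu\cot\mu$. Hence $\lambda_1=\pi^2/4-\omega^2$, and $\kappa_*=-\omega\cot\omega$ for $\pi/2<\omega<\pi$. Also $\lambda_D=\pi^2-\omega^2$. Theorems 4 and 5 give the three regimes in Table 1.

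**Table 1.** The critical window length $2\theta_*$ of the consecutive method.

| Range of $\omega$ | Critical window length |
|---|---|
| $0<\omega\le\pi/2$ | $0$ for every $\alpha$ |
| $\pi/2<\omega<\pi$ | $-2\alpha\omega\cot\omega+o(\alpha)$ as $\alpha\to0$ |
| $\omega>\pi$ | bounded below by a positive number independent of $\alpha$ |

For an explicit bound in the last regime, let $\omega^2=22$ and $v=(1-|x|^2)^2$. This function lies in $D$ and has zero trace, which is all that (13) requires besides $\langle Lv,v\rangle<0$. Direct integration gives $\|\nabla v\|^2=11\|v\|^2$ and $\|\Delta v\|^2=\frac{495}2\|v\|^2$. Thus

$$\langle Lv,v\rangle=-11\|v\|^2,\qquad\|Lv\|^2=\tfrac{495}2\|v\|^2,\qquad\theta_*>\tfrac{2}{45}.$$

So windows of length $h\le4/45$ leave the target unstable under the consecutive method, however cheap the control is.

## 8. Conclusions

The consecutive method and its overlapping variants were studied near an uncontrolled equilibrium, for a symmetric principal part and tracking of the whole state. For the linearized problem without control bounds, the single number $\theta=h-\delta/2$ determines stability, the number of unstable multipliers and the infinite-horizon cost of a stable scheme; cf. Theorems 2 and 3. Shortening the step by some amount is worth exactly as much as lengthening the window by half that amount. Neither change can destroy stability or raise this cost.

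For the constrained semilinear problem the same threshold holds locally, and the cost formula holds to leading order; cf. Theorem 4. For expensive control the critical horizon is governed by the weakest unstable mode. For cheap control it tends to zero if the linearized Dirichlet problem is exponentially stable, and it stays positive if that problem has an unstable mode; cf. Theorem 5. The semilinear case $\theta=\theta_*$, the cheap-control limit for $\lambda_D=0$, and the cost for targets which are not equilibria are not settled here.
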